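# THE WORST-CASE ITERATION EXPONENTS OF A POTENTIAL-REDUCTION INTERIOR-POINT ALGORITHM FOR CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many iterations the potential-reduction algorithm of Liang, Ma and Qian needs when its potential starts Δ above the level that guarantees termination. For problems with at least three complementary pairs, we prove a bound of order (1+Δ)exp(Δ/3). It holds for their published parameters, and whenever the centering parameter is bounded away from zero. For arbitrary nonincreasing centering parameters, including zero, we prove a bound of order exp(Δ/2). The constants are polynomial in the dimension and independent of the data. Examples of fixed dimension, started far from the central path, show that both exponents are exact.

**Key words:** potential-reduction interior-point algorithm, convex quadratic programming, Armijo rule, worst-case complexity

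## INTRODUCTION

Our subject is the convex quadratic program

$$\min\ \tfrac12x^TQx+\mathbf c^Tx\quad\text{s.t.}\quad Ax\le \mathbf b,\ x\ge0, \tag{1}$$

where $Q$ is symmetric positive semidefinite and $A$ is $m\times n$.

Primal-dual potential-reduction methods measure progress by the function of Tanabe (1988) and Todd and Ye (1990). Kojima, Mizuno and Yoshise (1991) showed that, with suitable parameters, a Newton step lowers this function by a constant from any interior point. Lowering it by $\Delta$ then takes $O(\Delta)$ iterations, however badly the start is centered. For linear programming this survives inexact directions (Schork and Gondzio, 2016). Kojima, Megiddo, Noma and Yoshise (1991) treated a wider class of directions. Mizuno and Nagasawa (1993) and Tunçel (1994) obtained polynomial algorithms for linear programming without centering, using suitably weighted potentials to control the step. Monteiro (1994) and Wang, Monteiro and Pang (1996) developed globally convergent methods for nonlinear problems.

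Algorithm PR of Liang, Ma and Qian (2001) is close to the last two methods. Its Armijo test uses a constant bound on the slope of the potential in place of the slope itself. Its authors proved global convergence and reported at most 12 iterations on their test problems, but gave no iteration bound. What does it cost this algorithm to lower the potential by $\Delta$?

The usual argument for such methods bounds the step below by the smallest normalized complementary product. Here it gives $O(\exp\Delta)$ iterations, and we know of no better bound in the literature. We prove that the exact exponent is $1/3$ for a fixed positive centering parameter and for the published parameters. It is $1/2$ over all nonincreasing centering sequences. The first upper bound comes from applying monotonicity to two successive steps together. The second comes from a variation estimate for the smallest complementary pair.

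Unlike lower bounds based on the shape of the central path (Allamigeon et al., 2018), our examples have fixed dimension. One of them permutes four complementary products cyclically. Cyclic orbits of a different, Dikin-type process were studied by Bruin et al. (2014).

We write $N=n+m\ge2$, $\mathbf 1$ for a vector of ones, $\circ$ for the componentwise product, and $a^\pm=\max\{\pm a,0\}$. The entries of a vector $w$ in increasing order are $w_{(1)},w_{(2)},\dots$. The notation $a\lesssim b$ means $a\le CN^Cb$, where $C$ depends only on the parameters $\alpha,\beta,\rho,\bar\sigma,q$ below. A *small constant* has the form $1/(CN^C)$ with $C$ sufficiently large. Small constants $c_1,c_2,\dots$ are fixed in order within each proof. The small constant $c$ is fixed last, and estimates used to choose it have constants independent of it.

## THE ALGORITHM AND ITS STEPSIZE

Let $z=(x,y)$ and $s=(u,v)$, where $u=Qx+\mathbf c+A^Ty$ and $v=\mathbf b-Ax$. Then $s$ is an affine function of $z$ whose matrix $M$ satisfies $d^TMd\ge0$ for all $d$. Our upper bounds use only this property, so they hold for all monotone linear complementarity problems. On $\Omega^0=\{z:z>0,\ s>0\}$ define

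$$w=z\circ s,\qquad g=\sum_iw_i,\qquad \mu=g/N,\qquad \Phi=-\sum_i\log(w_i/\mu)\ge0 .$$

For $q>0$ and $\gamma=N+q$, the potential is

$$p=\gamma\log g-\sum_i\log w_i=q\log g+\Phi+N\log N .$$

**ALGORITHM PR** (Liang, Ma and Qian, 2001)

1. Fix $\alpha,\rho\in(0,1)$, $\beta>0$, $\bar\sigma\in[0,1)$, $z^0\in\Omega^0$ and $0<\varepsilon<g(z^0)$.

2. At $z=z^k$, with $\sigma=\sigma_k\in[0,\bar\sigma]$, compute the unique solution $d$ of
$$s\circ d+z\circ Md=\sigma\mu\mathbf 1-w. \tag{2}$$

3. Put $z^{k+1}=z+td$, where $t$ is the first of $\beta,\beta\rho,\beta\rho^2,\dots$ for which
$$z+td\in\Omega^0,\qquad p(z+td)-p(z)\le-\alpha t(1-\sigma)q. \tag{3}$$

4. Repeat until the first index $K$ with $g(z^K)\le\varepsilon$.

The *tenfold rule* of that paper divides $\sigma$ by 10 after a step with $t\ge1$ and otherwise leaves it unchanged. The *published parameters* are this rule with $q=10$, $\beta=2$ and $\alpha=\rho=\sigma_0=\bar\sigma=1/2$.

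Put

$$\Delta_k=p(z^k)-q\log\varepsilon-N\log N=\Phi(z^k)+q\log\frac{g(z^k)}{\varepsilon},\qquad \Delta=\Delta_0. \tag{4}$$

The numbers $\Delta_k$ decrease, and $\Phi(z^k)<\Delta_k$ for $k<K$. Applying $\log a\le a-1$ to the $N-l$ largest ratios $w_i/\mu$ gives

$$w_{(1)}\cdots w_{(l)}\ge\mu^l\exp(-\Phi-l). \tag{5}$$

For a step from $z$ to $z'=z+td$, write $\delta z=z'-z$, $\delta s=M\delta z$ and

$$\tau=t\sigma\mu,\quad \xi_i=\frac{\delta z_i}{z_i},\quad \zeta_i=\frac{\delta s_i}{s_i},\quad \pi_i=\delta z_i\,\delta s_i,\quad E=\sum_i|\pi_i| .$$

An accepted step has $\xi_i,\zeta_i>-1$. By (2) and monotonicity,

$$\xi_i+\zeta_i=\tau/w_i-t,\qquad w_i'=(1-t)w_i+\tau+\pi_i,\qquad \sum_i\pi_i\ge0. \tag{6}$$

In particular $g'\ge(1-t)g$. Number the pairs so that $w_1=w_{(1)}$. Since $4\xi_i\zeta_i\le(\xi_i+\zeta_i)^2$, $E\le2\sum_i\pi_i^+$ and $\pi_1^-\le\sum_{i\ne1}\pi_i^+$, we have

$$4\pi_i\le\frac{\tau^2}{w_i}+t^2w_i,\qquad E\lesssim t^2\mu+\frac{\tau^2}{w_1},\qquad \pi_1^-\lesssim t^2\mu+\frac{\tau^2}{w_{(2)}}. \tag{7}$$

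We first record what a small accepted step implies.

**Lemma 1** If the accepted step satisfies $t<\min\{\beta,\rho/2\}$, then

$$t+\frac{\tau}{w_1+\tau}\ \lesssim\ \frac{\pi_1^-}{w_1+\tau}+\frac{E}{w_{(2)}+\tau}. \tag{8}$$

**Proof** Regard the left and right sides as functions $L(t)$ and $R(t)$ of a trial length $t\le1/2$. We show that $R(t)\le cL(t)$ implies (3).

Let $\ell_i=(1-t)w_i+\tau$. Then $\sum_i\pi_i^-/\ell_i+E/\mu\lesssim R(t)$, so each $\pi_i^-/\ell_i$ is at most $1/2$. These ratios are nondecreasing in $t$. Hence all products stay positive along the segment, and the trial point lies in $\Omega^0$.

Put $a=t\sigma/(1-t+t\sigma)\le2t$ and

$$\Gamma=\sum_i\big[\log(1-a+a\mu/w_i)+a(w_i/\mu-1)\big].$$

The linear terms sum to zero, so (6) gives

$$p(z')-p(z)\le-qt(1-\sigma)-\Gamma+2\gamma E/g+2\sum_i\pi_i^-/\ell_i .$$

Each term of $\Gamma$ is nonnegative by concavity of the logarithm. The first term is at least

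$$\log\big((1-t)(1+\tau/w_1)\big)-a\ge\frac{\tau}{w_1+\tau}-4t .$$

Thus $L(t)\le\Gamma+5t\lesssim\Gamma+(1-\alpha)qt(1-\sigma)$, and (3) follows for small $c$.

If $t$ is the accepted step, the trial $t/\rho\le1/2$ was rejected. Therefore $cL(t)\le cL(t/\rho)<R(t/\rho)\le\rho^{-2}R(t)$. ∎

**Lemma 2** (a) Every accepted step has $t\gtrsim w_{(1)}/\mu$.

(b) If an accepted step has $t\le c\sigma$, then $E\gtrsim w_{(2)}+\tau$.

**Proof** (a) Suppose $t\le cw_1/\mu$. Then $\tau\le cw_1$, and (7) gives $R\lesssim E/w_1\lesssim c(t+\tau/w_1)\lesssim cL$. This contradicts (8).

(b) Here $t^2\mu\le c\tau$. If $\tau\ge c_1w_{(2)}$, then (8) gives $1\lesssim E/\tau$, which suffices. If $\tau<c_1w_{(2)}$, then $\pi_1^-\lesssim(c+c_1)\tau$, so the first term on the right of (8) can be absorbed on the left. This leaves

$$\frac{\tau}{w_1+\tau}\lesssim\frac{E}{w_{(2)}}\lesssim(c+c_1)\frac{\tau}{w_1}.$$

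For small $c_1$ and $c$ this forces $\tau>w_1$. The first inequality then gives $E\gtrsim w_{(2)}\ge\tau$. ∎

## COMPLEXITY WITH CENTERING

In this section $N\ge3$. Given $\lambda\in(0,1]$, call an accepted step *short* if

$$\sigma\ge\lambda,\qquad \Phi(z)\le3\log(1/\lambda),\qquad t\le c\lambda,\qquad g'\le2g .$$

A short step satisfies Lemma 2(b) and $t^2\mu\le c\tau$. It also has $E\le2\sum_i\pi_i^+\le2g'\lesssim\mu$.

Call an index $i$ that maximizes $\pi_i$ the *driver* of the step. It satisfies

$$w_iE\lesssim\tau^2,\qquad w_i\lesssim\tau,\qquad w_i'\gtrsim E,\qquad \min\{\xi_i,\zeta_i\}\gtrsim E/\tau. \tag{9}$$

Indeed, $\pi_i\ge E/(2N)$ and $t^2w_i\lesssim cE$, so (7) gives the first inequality. The second follows from $E\gtrsim\tau$, and the third from (6). Both the sum and the product of $\xi_i,\zeta_i$ are now positive. Hence both lie in $(0,\tau/w_i]$, and the smaller is at least $\pi_i/\tau$.

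The next lemma is the main estimate. For successive steps $z\to z'\to z''$, primes on step quantities refer to the second step.

**Lemma 3** If two successive steps are short and $i$ is the driver of the second, then

$$(w_i+\tau)E'\lesssim\tau'\big(\tau'+E+\sqrt{EE'}\big). \tag{10}$$

**Proof** Let $T_j=\delta z_j\,\delta s_j'+\delta s_j\,\delta z_j'$. The Cauchy–Schwarz inequality for $M+M^T$ gives $\sum_jT_j\ge-2\sqrt{EE'}$. By (6),

$$T_j=\tau'-t'w_j'-z_js_j'\zeta_j'-s_jz_j'\xi_j',\qquad z_js_j'+s_jz_j'=(2-t)w_j+\tau .$$

For the driver this yields $T_i\le\tau'-(w_i+\tau)\min\{\xi_i',\zeta_i'\}$. In view of (9), it is enough to prove $T_j\lesssim\tau'+E+\sqrt{EE'}$ for $j\neq i$.

If $w_j\le4E$, then $\xi_j',\zeta_j'>-1$ gives $T_j\le\tau'+2w_j+\tau\lesssim\tau'+E$.

If $w_j>4E$, then $w_j'\ge w_j/2$. Every short step satisfies

$$w_j(\xi_j^2+\zeta_j^2)=w_j(\xi_j+\zeta_j)^2-2\pi_j\lesssim\tau^2/w_j+E .$$

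Applying this to both steps, with $\tau\lesssim E<w_j$, we get

$$|\xi_j|+|\zeta_j|\lesssim\sqrt{E/w_j},\qquad |\xi_j'|+|\zeta_j'|\lesssim\tau'/w_j+\sqrt{E'/w_j}.$$

Finally $T_j=z_js_j'\xi_j\zeta_j'+s_jz_j'\zeta_j\xi_j'$ and $z_js_j'+s_jz_j'\lesssim w_j$. Hence $T_j\lesssim\tau'+\sqrt{EE'}$. ∎

**Lemma 4** The number of steps in a run of consecutive short steps is $\lesssim1+\log(1/\lambda)$.

**Proof** Call a short step *local* if $E\le c_1w_{(3)}$. Let $I$ be the indices of the two smallest products, and let $G=w_{(1)}+w_{(2)}$.

In a local step, $w_{(2)}+\tau\lesssim E$. By (6), the products in $I$ remain $\lesssim c_1w_{(3)}$, while the others remain at least $w_{(3)}/2$. So $I$ is unchanged and $w_{(3)}'\ge w_{(3)}/2$. By (7), $\sum_{j\notin I}\pi_j^+\lesssim(c_1+c)\tau$. Summing (6) over $I$ therefore gives

$$G'\ge(1-t)G+3\tau/2. \tag{11}$$

By (9) the driver belongs to $I$, so $w_{(2)}'\gtrsim E$. If the next step is short, Lemma 2(b) gives $E'\ge c_2E$ for a small constant $c_2\le1/2$.

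Conversely, suppose two successive short steps satisfy $E'\ge c_2E$. We claim that

$$w_{(2)}\lesssim\tau',\qquad w_{(1)}E'\lesssim\tau'^2. \tag{12}$$

Let $i_0$ and $i$ be the drivers of the first and second steps. Since $\tau'\lesssim E'$, (10) gives $w_i+\tau\lesssim\tau'$. If $i\ne i_0$, then $w_{(2)}\le\max\{w_i,w_{i_0}\}\lesssim\tau'$. If $i=i_0$, then $w_{(2)}\lesssim E\lesssim w_i'\lesssim\tau'$, by (9) for both steps. This proves the first claim.

Next, (10) gives $(w_i+\tau)E'\lesssim\tau'^2+\tau'\sqrt{EE'}$. If the first term on the right is the larger, the second claim follows at once. Otherwise $\tau^2E'\lesssim\tau'^2E$, and it follows from $w_{(1)}E\lesssim\tau^2$.

Multiplying the inequalities (12) and using (5), we find

$$w_{(1)}w_{(2)}E'\lesssim\tau'^3\lesssim c^3\lambda^3\mu^3\lesssim c^3w_{(1)}w_{(2)}w_{(3)} .$$

Thus $E\lesssim E'\lesssim c^3w_{(3)}$. For small $c$ the first step is local. So is the second, because $w'_{(3)}\ge w_{(3)}/2$.

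It follows that once $E'\ge c_2E$ holds for one pair of steps, it holds for every later pair in the run. The run thus has two parts. Throughout both, (5) gives $w_{(2)}\gtrsim\lambda^{3/2}\mu$.

In the first part $E'<E/2$ and $\mu'\ge3\mu/4$, so each step multiplies $E/\mu$ by at most $2/3$. Since $\lambda^{3/2}\lesssim E/\mu\lesssim1$, this part has the asserted length.

In the second part, every step but the last has $G\lesssim\tau'\lesssim c\lambda\mu$. Then $tG\lesssim c\tau$, and (11) gives $G'\ge G+\tau$. Hence, except at the end of the run,

$$G''\ge G+\tau'\ge(1+c_3)G .$$

Meanwhile $\mu'-\mu\le E\lesssim c^3\mu$. So $G/\mu$ grows by a factor of at least $1+c_3/2$ every two steps. Since $\lambda^{3/2}\lesssim G/\mu\le N$, this part also has the asserted length. ∎

For $j=1,\dots,\lceil\Delta\rceil$, *stage $j$* consists of the steps $k<K$ with $j-1<\Delta_k\le j$. We discard the last step of each stage, which omits at most $\lceil\Delta\rceil$ steps. Over the remaining steps of stage $j$, we have $\Phi\le j$ and $p$ falls by less than one. By (3), their lengths satisfy $\sum t\lesssim1$.

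**Theorem 1** Let $N\ge3$ and $\sigma_*>0$. Assume that either

(i) $\sigma_k\ge\sigma_*$ for all $k$; or

(ii) the tenfold rule is used, $\sigma_0=\sigma_*$ and $\alpha q\ge2\log10$.

Then $K\lesssim(1+\Delta)\exp(\Delta/3)$, where the constant also depends on $\sigma_*$. The published parameters satisfy (ii).

**Proof** In stage $j$, let $\lambda$ be the minimum of $\exp(-j/3)$ and the centering parameters of the stage. The number of steps with $t>c\lambda$ is $\lesssim1/\lambda$.

We next count the steps with $g'>2g$. In the stage, $0<\log(g/\varepsilon)\le j/q$. There are $\lesssim1$ steps with $t>1/2$, and every other step lowers $\log g$ by at most $2t$. So the total decrease of $\log g$, and hence its total increase, is $\lesssim j$. The number of steps with $g'>2g$ is therefore $\lesssim j\lesssim1/\lambda$.

All other steps are short. By Lemma 4, the stage has $\lesssim\lambda^{-1}(1+\log(1/\lambda))$ steps. Summing over $j$ proves case (i).

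In case (ii), the first $l$ reductions of $\sigma$ lower $p$ by at least $\alpha q\sum_{i=0}^{l-1}(1-10^{-i}\sigma_*)\ge\alpha q(l-2)$. In stage $j$ we thus have $l\le2+(\Delta-j+1)/(\alpha q)$, and so

$$1/\lambda\lesssim\exp(j/3)+\exp((\Delta-j)/2).$$

The stages with $j\ge\Delta/3$ therefore contribute $\lesssim(1+\Delta)\exp(\Delta/3)$ steps. By Lemma 2(a) and (5), stage $j$ also has $\lesssim\exp j$ steps. Hence the stages with $j<\Delta/3$ contribute $\lesssim\exp(\Delta/3)$. ∎

## COMPLEXITY WITH VANISHING CENTERING

We now drop the lower bound on $\sigma_k$. The following result includes the affine-scaling case $\sigma_k\equiv0$.

**Theorem 2** If $\{\sigma_k\}$ is nonincreasing, then $K\lesssim\exp(\Delta/2)$.

**Proof** Fix a stage $j$ and put $\lambda=\exp(-j/2)$. By (5),

$$w_{(1)}\gtrsim\lambda^2\mu,\qquad w_{(1)}w_{(2)}\gtrsim\lambda^2\mu^2,\qquad w_{(2)}\gtrsim\lambda\mu .$$

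Call a step *slow* if $t\le c\lambda$. Since $\sum t\lesssim1$, it suffices to show that the stage has $\lesssim1/\lambda$ slow steps.

*Slow steps.* For a slow step, (7) gives $E/w_{(2)}\lesssim ct+c\min\{1,\tau/w_1\}$. So the last term of (8) can be absorbed, and $tw_1+\tau\lesssim\pi_1^-\lesssim t^2\mu+c\tau$. Hence

$$\pi_1^-\gtrsim tw_1+\tau,\qquad w_1/\mu+\sigma\lesssim t\le c\lambda. \tag{13}$$

From the first slow step onward we therefore have $\sigma\le\lambda$. By (6), that step and all later steps of the stage satisfy

$$\sum_iw_i(\xi_i^2+\zeta_i^2)\le\sum_iw_i(\xi_i+\zeta_i)^2\lesssim t^2\mu. \tag{14}$$

*Windows.* Start a window at the first slow step. Give the smallest product the index 1, let $J=\{2,\dots,N\}$, and let $\theta$ be the current value of $w_{(2)}/\mu$. Thus $\lambda\lesssim\theta\le2$. The window is the longest sequence of steps of the stage, beginning here, whose total length is at most $c_1\sqrt\theta$. It is nonempty for small $c$. Start the next window at the first slow step after it, and so on.

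Each window but the last, together with the following step, has length greater than $c_1\sqrt\theta$. No step is counted more than twice, so the sum of $\sqrt\theta$ over the windows is $\lesssim1$. We shall show that a window has $\lesssim\sqrt{\mu/w_1}$ slow steps, evaluated at its start. As $\sqrt{\mu/w_1}\lesssim\sqrt\theta/\lambda$, this will finish the proof.

Put $\eta=t/\sqrt\theta$, so that $\sum\eta\le c_1$ in the window. As long as $w_i\ge\theta\mu/2$ for $i\in J$, (6) and (14) show that a step changes $\log z_i$, $\log s_i$ $(i\in J)$ and $\log\mu$ by $\lesssim\eta$. For small $c_1$, induction shows that this condition persists and that each of these logarithms varies by at most $1/(10\gamma)$. Then

$$\log w_1=\gamma\log g-\sum_{i\in J}\log w_i-p$$

stays within 2 of its initial value. By (13), the smallest product has index 1 at every slow step of the window.

*Elimination of $J$.* Let $D=\operatorname{diag}(s_i/z_i)_{i\in J}$, $H=(M_{JJ}+D)^{-1}$ and $r=(\sigma\mu/z_i-s_i)_{i\in J}$. The rows $J$ of (2) give

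$$\delta s_1=\kappa\,\delta z_1+tf,\qquad \kappa=M_{11}-M_{1J}HM_{J1},\qquad f=M_{1J}Hr. \tag{15}$$

Monotonicity gives $\|D^{1/2}HD^{1/2}\|\le1$. Applied to the vector $(1,-HM_{J1})$, and likewise with $M^T$ in place of $M$, it also gives

$$\|D^{1/2}HM_{J1}\|^2\le\kappa,\qquad \|M_{1J}HD^{1/2}\|^2\le\kappa .$$

At the first step $\pi_1<0$, so $f\ne0$ and hence $\kappa>0$.

The identity $H-H'=H(D'-D)H'$ now yields $|\kappa'-\kappa|\lesssim\eta\sqrt{\kappa\kappa'}$. Thus $\kappa$ stays within a factor 2 of its initial value. Since $\sigma\le\lambda\lesssim\theta$, we have

$$\|D^{-1/2}r\|\lesssim\sqrt\mu,\qquad \|D^{-1/2}(r'-r)\|\lesssim\sqrt\mu\,\big(\eta+(\sigma-\sigma')/\sqrt\theta\big).$$

Also $f'-f=M_{1J}H\big[r'-r-(D'-D)H'r'\big]$, and the differences $\sigma-\sigma'$ sum to at most $\lambda$. Therefore, over the window,

$$\max|f|+\sum|f'-f|\lesssim\sqrt{\kappa\mu}. \tag{16}$$

*Counting.* Let $\omega$ be the initial value of $\sqrt{\kappa w_1}$. Put $h=s_1-\kappa z_1$, $Y=s_1+\kappa z_1$ and $\psi(h)=\arctan(h/\omega)$. Then $Y^2=h^2+4\kappa w_1$ is within an absolute factor of $h^2+\omega^2$. By (15),

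$$|h'-(h+tf)|=|\kappa'-\kappa|z_1'\lesssim\eta\sqrt{h'^2+\omega^2}.$$

Since $d\psi/dh\le(h^2+\omega^2)^{-1/2}$ and $\eta\le c_1$, we get $|\psi(h')-\psi(h+tf)|\lesssim\eta$. As $\psi$ is bounded, summation by parts and (16) give

$$\sum f\,\big[\psi(h+tf)-\psi(h)\big]\lesssim\sqrt{\kappa\mu}. \tag{17}$$

Every term of this sum is nonnegative.

At a slow step, $\xi_1$ and $\zeta_1$ have opposite signs. Let $\nu=\min\{|\xi_1|,|\zeta_1|\}<1$ and $\chi=t+\tau/w_1$. By (6) and (13), $\nu(\nu+\chi)\ge\pi_1^-/w_1\gtrsim\chi$, so $\nu^2\gtrsim\min\{1,\chi\}\ge t$. By (15),

$$t|f|=|\delta s_1|+\kappa|\delta z_1|\ge\nu Y .$$

Within distance $\nu Y$ of $h$, the derivative of $\psi$ is $\gtrsim\omega/Y^2$. Hence this step contributes $\gtrsim\nu^2\omega/t\gtrsim\omega$ to (17). The window therefore has $\lesssim\sqrt{\kappa\mu}/\omega\lesssim\sqrt{\mu/w_1}$ slow steps. ∎

## WORST-CASE EXAMPLES

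In the first example, four variables move periodically and force every step to be tiny. Two more variables supply the small decrease that (3) requires.

**Theorem 3** Fix any parameters of the algorithm and any $\sigma\in(0,\bar\sigma]$. For every sufficiently small $t\in\{\beta,\beta\rho,\dots\}$ there are a problem (1) with $n=6$, $m=0$, and a starting point with

$$g(z^0)=6,\qquad \Phi(z^0)=3\log(1/t)+O(1),$$

such that $g(z^k)=6$ for all $k\le1/(2(q+1)^2t)$. This holds both for $\sigma_k\equiv\sigma$ and for the tenfold rule with $\sigma_0=\sigma$. In particular, for $\varepsilon=3$, the count $K$ is at least a positive constant times $\exp(\Delta/3)$, and $\Delta\to\infty$ as $t\to0$.

**Proof** We first find positive sequences $a_k,b_k$ of period 4 such that

$$a_{k+1}b_k+a_kb_{k+1}=(2-t)a_kb_k+t\sigma, \tag{18}$$

$$\sum_{k=0}^3a_kb_k=6-2\sigma,\qquad (a_0-a_1+a_2-a_3)(b_0-b_1+b_2-b_3)=3(1-\sigma)t. \tag{19}$$

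Put $W=3-\sigma$, $a_0=1$, $a_1=t\sigma/(8W)$, $a_2=t\hat a$ and $b_2=t\hat b$. Divide the equations (18) for $k=1,2$ by $t$. We obtain six polynomial equations in $\hat a,\hat b,a_3,b_0,b_1,b_3$, which at $t=0$ read

$$b_1=2b_0,\qquad \hat ab_1=\frac{\sigma b_1}{4W}+\sigma,\qquad a_3\hat b+\hat ab_3=\sigma,$$

$$b_3+a_3b_0=2a_3b_3,\qquad b_0+a_3b_3=2W,\qquad (1-a_3)(b_0-b_1-b_3)=0 .$$

They have the positive solution

$$a_3=1,\quad b_0=b_3=W,\quad b_1=2W,\quad \hat a=\frac{3\sigma}{4W},\quad \hat b=\frac\sigma4 .$$

The Jacobian there is nonsingular. In the linearized system, the sixth equation determines $a_3$, the fourth and fifth determine $b_0,b_3$, and the first three determine $b_1,\hat a,\hat b$ in turn. The implicit function theorem gives the sequences for small $t>0$. Their products $a_kb_k$, $k=0,\dots,3$, have exact orders $1,t,t^2,1$.

For $i=1,\dots,4$ define

$$(x_i^k,u_i^k)=\begin{cases}(a_{k+i},b_{k+i}),& i\text{ even},\\ (b_{k+i},a_{k+i}),& i\text{ odd}.\end{cases}$$

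We show that $u^k$ is the gradient at $x^k$ of a convex quadratic function on $R^4$. Let $\delta$ denote the forward difference in $k$, and put $S_{kl}=(\delta x^k)^T\delta u^l$. Expanding, with sums over one period,

$$S_{kk}=\sum_j\delta a_j\,\delta b_j,\qquad S_{k,k\pm1}=-(\delta a_0+\delta a_2)(\delta b_0+\delta b_2).$$

Summing (18) over a period gives $S_{kk}=t(6-2\sigma)-4t\sigma=6(1-\sigma)t$. By (19), $S_{k,k\pm1}=-3(1-\sigma)t$. The rows of $S$ sum to zero over a period, so $S_{k,k+2}=0$. Thus the matrices $X=(\delta x^0,\delta x^1,\delta x^2)$ and $U=(\delta u^0,\delta u^1,\delta u^2)$ satisfy

$$X^TU=3(1-\sigma)t\begin{pmatrix}2&-1&0\\-1&2&-1\\0&-1&2\end{pmatrix},$$

which is symmetric positive definite. Hence $Q_0=U(X^TU)^{-1}U^T$ is symmetric positive semidefinite and $Q_0X=U$. With $\mathbf c_0=u^0-Q_0x^0$ we get $u^k=Q_0x^k+\mathbf c_0$ for all $k$.

Now take $Q=\operatorname{diag}(Q_0,0,0)$ and $\mathbf c=(\mathbf c_0,1,1)$, so that $u_5=u_6=1$. Put

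$$x_5^k=\sigma(1-\nu_k),\qquad x_6^k=\sigma(1+\nu_k),\qquad \nu_k=(1-t)^k\sqrt{\frac{q+1}{q+2}} .$$

Then $g=6$ and $\mu=1$ for every $k$, and $\Phi(z^0)=3\log(1/t)+O(1)$. By (18) and the definition of $\nu_k$, the vector $(x^{k+1}-x^k)/t$ solves (2).

It remains to check that the line search selects $t$. At every step some component of $x$ or $u$ falls from $a_0=1$ to $a_1<1-\rho$. So all trial lengths of at least $t/\rho$ are infeasible. The step $t$ preserves $g$ and permutes the first four products. Hence

$$p(z^k)-p(z^{k+1})=\log\frac{1-\nu_{k+1}^2}{1-\nu_k^2}\ge\frac{\nu_k^2-\nu_{k+1}^2}{1-\nu_{k+1}^2}\ge\frac{t\,\nu_{k+1}^2}{1-\nu_{k+1}^2}.$$

This is at least $qt$ when $\nu_{k+1}^2\ge q/(q+1)$. By Bernoulli's inequality, that holds for $k+1\le1/(2(q+1)^2t)$, so (3) is satisfied in this range. Since $t<1$, the tenfold rule leaves $\sigma$ unchanged. ∎

Without centering, a single linear program attains the larger exponent.

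**Theorem 4** Let $\sigma_k\equiv0$ and fix the other parameters arbitrarily. Apply the algorithm to $\min\{-x:x\le1,\ x\ge0\}$ from $x=\omega$, $y=1+\omega$, with $\varepsilon=1/2$. As $\omega\to0^+$, we have $\Delta=2\log(1/\omega)+O(1)$ and $K\gtrsim\exp(\Delta/2)$.

**Proof** Here $u=y-1$, $v=1-x$ and $g=1+u-x$. The initial products are $w_1=xu=\omega^2$ and $w_2=yv=1-\omega^2$, which gives $\Delta$.

Each step has $g'=(1-t)g$, so $t<1$, and $w_2'\le(1-t/2)^2w_2$. Since $p$ decreases,

$$1-t+\xi_1\zeta_1=w_1'/w_1\ge(1-t)^\gamma\ge1-\gamma t .$$

Therefore $\xi_1^2+\zeta_1^2=t^2-2\xi_1\zeta_1\lesssim t$.

The second row of (2) reads $y\,\delta x-v\,\delta u=tyv$. As long as $x,u\le2\omega$, it follows that

$$t\lesssim|\delta x|+|\delta u|\lesssim\omega\sqrt t .$$

Hence $\sqrt t\lesssim\omega$ and $|\delta x|+|\delta u|\lesssim\omega^2$. So $\gtrsim1/\omega$ steps pass before $x$ or $u$ exceeds $2\omega$, and until then $g\ge1-2\omega>\varepsilon$. ∎

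**Table 1** Worst-case order of the iteration count

| Centering | Upper bound | Attained by examples |
|---|---|---|
| Fixed $\sigma>0$, $N\ge3$ | $(1+\Delta)\exp(\Delta/3)$ | $\exp(\Delta/3)$ |
| Published parameters, $N\ge3$ | $(1+\Delta)\exp(\Delta/3)$ | $\exp(\Delta/3)$ |
| All nonincreasing sequences | $\exp(\Delta/2)$ | $\exp(\Delta/2)$, with $\sigma_k\equiv0$ |

Three comments complete the picture.

1. The delay in Theorem 3 comes from the constant slope in (3). The true slope is $-q(1-\sigma)-\sigma(\sum_i\mu/w_i-N)$. It has order $-t^{-2}$ along that run, yet (3) accepts a decrease of order $t$.

2. The lower bounds concern exact arithmetic, real data and starting points far from the central path. The upper bounds hold for every interior start. We do not claim that they are attained from well-centered starts.

3. We have not determined whether the factor $1+\Delta$ in Theorem 1 is needed, nor the best dependence on $N$.
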